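# Covariance-Scaled Filtered Complexes and the Ricci Flow of a Point Cloud

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a way to make persistent homology less dependent on how a manifold is embedded: repeatedly replace the Riemannian metric by a local covariance tensor, defined using the heat kernel. We prove that on every closed connected Riemannian manifold, as the scale of the covariance tends to zero, this iteration converges smoothly to Ricci flow on each compact time interval before the first singularity. On a point cloud, one step is a normalized diffusion map followed by a small amount of averaging. For a noiseless sample from any smooth positive density, we prove that the iteration recovers the distances and Vietoris–Rips persistence diagrams of the flowing metric, with an error that decays as a power of the sample size. We use this to construct a filtered complex whose limiting persistence diagram does not depend on the density and is invariant under all diffeomorphisms between embedded 2-spheres, between embedded projective planes, and between manifolds of higher dimension that satisfy standard positive-curvature conditions. For the other closed surfaces, the limit depends only on the conformal class.

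## 1 Introduction

Suppose that a point cloud $X$ is sampled from an unknown submanifold $M\subset\mathbb R^m$. Persistent homology is used to learn the topology of $M$ from $X$, but the persistence diagram also records the geometry of $M$. For example, let $M$ be a dumbbell with two large bulbs and a thin neck. Its Vietoris–Rips diagram has two long-lived classes in degree 2, although $M$ is a sphere.

Hickok [17] reduced this dependence by multiplying the metric by a power of the sampling density. Her density-scaled complexes are invariant under conformal transformations. They do not help with a uniformly sampled dumbbell, for which the metric is only multiplied by a constant. At the end of [17], she asks for complexes that are invariant under more diffeomorphisms. She suggests changing the metric so that the local covariance, measured in the new metric, is everywhere the identity.

We carry out a version of this suggestion. The condition is a nonlinear equation for the metric, and we show that to leading order, and up to scale, it is the Einstein equation. Our main result is that the fixed-point iteration for this equation converges to Ricci flow.

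### 1.1 Contributions

Throughout, $M$ is a closed, connected, smooth manifold of dimension $n$. For a metric $g$ and a scale $s>0$, we define a local covariance tensor $\mathcal C_s(g)$, which is again a metric. Let $g(t)$ be the solution of $\partial_tg=-2\operatorname{Ric}(g)$ with $g(0)=g_0$, and suppose that it is smooth on $[0,T]$. We prove three results.

1. **Convergence (Theorem 4.1).** For all $j\le 6T/s$, the iterate $\mathcal C_s^j(g_0)$ differs from $g(js/6)$ by $O(s)$ in every $C^q$ norm. There is no assumption on dimension or curvature.

2. **Computation from a sample (Theorem 6.2).** We give an iteration that uses only the pairwise distances of $X$ and elementary matrix operations. With high probability, for $N$ noiseless points from a smooth positive density, it recovers the distance functions of $g(t)$ on $[0,T]$ with error $O(N^{-c})$. Here $c>0$ depends only on $n$.

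3. **Invariance (Theorem 7.2).** Let $N\to\infty$, and then let the iteration run toward the end of the flow. If $M$ is a 2-sphere, the rescaled persistence diagram converges to that of the round sphere, for every embedding and every smooth positive density. Analogous statements hold for projective planes and for positively curved manifolds of the types listed in Theorem 7.2. For other surfaces, the limit is a conformal invariant.

The expansion $\mathcal C_s(g)=g-\frac s3\operatorname{Ric}(g)+O(s^2)$ for a single step is essentially known [1]. The difficulty is to control about $1/s$ steps. The remainder involves four derivatives of $g$, and there is no general comparison principle for metrics. Moreover, $\mathcal C_s$ commutes with diffeomorphisms, so it has undamped perturbations at every frequency.

Our key estimate is Lemma 5.2. Up to infinitesimal diffeomorphisms and an error of operator norm $O(s)$, the derivative of $\mathcal C_s$ is the contraction
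$$\int_0^1e^{s\theta(1-\theta)\Delta}\,d\theta .$$

### 1.2 Related Work

Bérard, Besson, and Gallot [1] introduced the heat-kernel embeddings that we use, and found Ricci curvature in the expansion of the induced metric. Gigli and Mantegazza [14] used the heat kernel and optimal transport to construct a family of metrics that is tangent to Ricci flow at time zero. These results concern one step.

The closest result on many steps that we know is due to Berman [3]. He showed that Donaldson's iteration converges to Kähler–Ricci flow in a double scaling limit. That setting has a scalar potential and a maximum principle. A comparison principle also underlies the convergence of the Merriman–Bence–Osher scheme to mean curvature flow [12].

Discrete Ricci flows have been defined for triangulated surfaces [8] and proposed for metric spaces with Markov chains [21]. García Trillos and Weber [13] proved that Ollivier's curvature is consistent on samples from a fixed manifold. We are not aware of an earlier proof, in general dimension, that an iteration on point clouds converges to Ricci flow.

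Our implementation uses the diffusion maps of Coifman and Lafon [9]. Iterated diffusion maps have been used for feature identification [4] and for diffusion condensation [18]. Ellipsoids and local covariance have been used for topological inference in [19, 25], where the underlying metric is not iterated.

We borrow two ideas of proof. The separation of infinitesimal diffeomorphisms is DeTurck's [11]. The passage from linear stability to nonlinear convergence by means of a very accurate approximate solution is Strang's [23].

### 1.3 Organization

Section 2 collects background, and Section 3 defines the covariance-scaled complexes. We prove convergence to Ricci flow in Section 4, using a stability theorem that we prove in Section 5. Section 6 treats point clouds, Section 7 treats invariance, and Section 8 discusses limitations. The Appendix contains a lemma about heat kernels.

## 2 Background

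### 2.1 Filtered Complexes

The *Vietoris–Rips complex* $\mathrm{VR}(X,d)$ of a metric space contains, at filtration level $\ell$, the finite subsets of diameter less than $2\ell$. We write $\operatorname{dgm}$ for the persistence diagram in a fixed degree over a fixed field, $W_\infty$ for bottleneck distance, and $d_{GH}$ for Gromov–Hausdorff distance.

**Theorem 2.1 ([6]).** *For compact metric spaces $X$ and $Y$,*
$$W_\infty(\operatorname{dgm}\mathrm{VR}(X),\operatorname{dgm}\mathrm{VR}(Y))\le d_{GH}(X,Y).$$

### 2.2 Riemannian Geometry

We write $\Delta=-\nabla^*\nabla$ for the connection Laplacian on any tensor bundle and $\Delta_L$ for the Lichnerowicz Laplacian. We identify vectors with covectors, so the Lie derivative of the metric is $L_Vg=2\operatorname{Sym}\nabla V$. For a symmetric 2-tensor $k$, let
$$\beta(k)=\operatorname{div}k-\tfrac12d\operatorname{tr}k .$$
When $g$ varies in the direction $k$, the standard variation formulas [26] are
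$$(-2\operatorname{Ric})^{\boldsymbol\cdot}=\Delta_Lk-L_{\beta(k)}g,\qquad \dot\Delta u=-\langle k,\nabla^2u\rangle-\langle\beta(k),du\rangle. \tag{1}$$
We also use the identity $\beta(L_Vg)=\Delta V+\operatorname{Ric}(V)$.

A family of metrics is *bounded* if it is bounded in every $C^q$ and uniformly positive definite. Let $\|k\|_{r,g}=\|(1-\Delta_g)^{r/2}k\|_{L^2(g)}$ and $\|k\|_r=\|k\|_{r,g_0}$. These norms on the Sobolev space $H^r$ are uniformly equivalent over a bounded family. By the spectral theorem, for $0<t\le1$ and $q\ge0$,
$$\|e^{t\Delta}k\|_{r,g}\le\|k\|_{r,g},\qquad \|e^{t\Delta}k\|_{r+q,g}\le Ct^{-q/2}\|k\|_{r,g}. \tag{2}$$

### 2.3 The Heat Kernel

Let $p_s=p_s^g$ be the kernel of $e^{s\Delta}$ with respect to the volume measure $dV_g$. It is the scalar kernel unless we say otherwise.

**Theorem 2.2 (Heat-kernel expansion [2, Chapter 2]).** *Let $\chi$ be a cutoff that equals 1 near the diagonal and is supported close to it. On any tensor bundle, there are smooth $\Theta_i$ such that, for all $K,q$ and all sufficiently large $I$,*
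$$p_s=(4\pi s)^{-n/2}e^{-d_g^2/4s}\,\chi\sum_{i\le I}s^i\Theta_i+O(s^K)\quad\text{in }C^q(M\times M).$$
*Here $\Theta_0(x,\exp_xw)$ is parallel transport multiplied by $1+\frac1{12}\operatorname{Ric}(w,w)+O(|w|^3)$. The derivatives of $\Theta_i$ on the diagonal are universal smooth functions of finitely many derivatives of $g$.*

In the parametrix construction, each constant depends on a lower bound for $g$ and on finitely many derivatives of $g$. The number of derivatives is determined by $n$ and the indices of the estimate. In particular, the estimates are uniform over bounded families.

## 3 Our Family of Covariance-Scaled Filtered Complexes

### 3.1 Local Covariance

A local covariance at $x$ requires a probability measure concentrated near $x$ and a displacement from $x$ to $y$. We use
$$d\nu_x(y)=\frac{p_{s/2}(x,y)^2}{p_s(x,x)}\,dV_g(y),\qquad \xi_x(y)=s\,d_x\log p_{s/2}(x,y)\in T_x^*M .$$
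In $\mathbb R^n$, the measure $\nu_x$ is Gaussian with covariance $\frac s2I$, and $\xi_x(y)=y-x$. Unlike the Riemannian logarithm, $\xi_x$ is smooth across the cut locus.

**Definition 3.1.** The *local covariance tensor* of $g$ at scale $s$ is $\mathcal C_s(g)_x=\frac2s\operatorname{Cov}_{\nu_x}(\xi_x)$.

Define $\Phi^g:M\to L^2(dV_g)$ by
$$\Phi^g(x)=\sqrt{2s}\,\frac{p_{s/2}(x,\cdot)}{\|p_{s/2}(x,\cdot)\|_{L^2}} .$$
Its Gram function and squared-distance function are
$$\Gamma^g(x,y)=\frac{2s\,p_s(x,y)}{\sqrt{p_s(x,x)p_s(y,y)}},\qquad \rho^g=4s-2\Gamma^g .$$

**Proposition 3.2.**

(a) *The map $\Phi^g$ is an embedding, and its induced metric is*
$$\mathcal C_s(g)=2s\,d_xd_y\log p_s(x,y)\big|_{y=x}. \tag{3}$$

(b) *The map $\mathcal C_s$ commutes with pullback by diffeomorphisms. Hence $D\mathcal C_s(g)(L_Vg)=L_V\mathcal C_s(g)$.*

(c) *There are nonlinear differential operators $\mathcal P_i$, with $\mathcal P_1=-\frac13\operatorname{Ric}$, such that*
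$$\mathcal C_s(g)=g+\sum_{i=1}^Ks^i\mathcal P_i(g)+O(s^{K+1})$$
*in every $C^q$, uniformly over bounded families.*

(d) *For $g$ in a bounded family and small $s$, we have $\|\Gamma^g\|_{C^q}\le Cs^{1-q/2}$ and $\rho^g\ge c\,s\,d_g^2$.*

*Proof.* By the semigroup property, the covariance, the induced metric, and the right side of (3) all equal
$$2s\left(\frac{d_xd_yp_s}{p_s}-\frac{d_xp_s\otimes d_yp_s}{p_s^2}\right)\Big|_{y=x}.$$
If $d\Phi^g(v)=0$ at $x$, then there is a $\lambda$ such that $d\varphi(v)=\lambda\varphi(x)$ for every eigenfunction $\varphi$. The constant eigenfunction gives $\lambda=0$, and then $v=0$. Similarly, $\Phi^g(x)=\Phi^g(y)$ implies that $\varphi(x)=\varphi(y)$ for all $\varphi$, so $x=y$. This proves (a), and (b) is immediate.

For (c), substitute Theorem 2.2 into (3). On the diagonal, $d_xd_y(d_g^2)=-2g$ and $d_xd_y\log\Theta_0=-\frac16\operatorname{Ric}$.

The first bound in (d) also follows from Theorem 2.2. Together with (c) and Taylor's theorem, it gives $\rho^g\ge d_g^2/2$ when $d_g\le c_0\sqrt s$, for a small $c_0>0$. When $d_g\ge c_0\sqrt s$, we have $\Gamma^g\le2s(e^{-c_0^2/4}+O(s))$, so $\rho^g\ge cs$. ∎

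By (c), there are constants $c_s$ with $\mathcal C_s(g)=c_sg+o(s)$ if and only if $g$ is Einstein.

### 3.2 Our Definition of a Covariance-Scaled Filtered Complex

**Definition 3.3.** For a point cloud $X\subset M$, the *covariance-scaled Vietoris–Rips complex* is
$$\mathrm{CVR}_{s,j}(M,g_0,X)=\mathrm{VR}\big(X,d_{\mathcal C_s^j(g_0)}\big).$$

Any other distance-based complex can be used in place of VR. One may also take $g_0$ to be the density-scaled metric of [17].

*Remark.* The usual way to whiten data uses the inverse covariance, which gives the update $g\mapsto g\,\mathcal C_s(g)^{-1}g$. This has the same fixed points as our update. However, it equals $g+\frac s3\operatorname{Ric}+O(s^2)$, so it moves in the direction of the ill-posed backward Ricci flow.

## 4 Convergence to Ricci Flow

Fix a Ricci flow $g(t)$ that is smooth on $[0,T]$, with $g(0)=g_0$.

**Theorem 4.1.** *For every $q$, there are $C,s_0>0$ such that*
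$$\big\|\mathcal C_s^j(g_0)-g(js/6)\big\|_{C^q}\le Cs\qquad\text{for all }s\le s_0\text{ and }0\le j\le6T/s .$$
*If $X$ is $s$-dense in $(M,g_0)$, then the diagrams of $\mathrm{CVR}_{s,j}(M,g_0,X)$ and $\mathrm{VR}(M,d_{g(js/6)})$ are within bottleneck distance $Cs$.*

*Proof.* Choose an even $r>q+n/2+1$. Lemma 4.2 below gives metrics $\gamma^j=g(js/6)+O(s)$. Theorem 5.1, with $b=0$, shows that $\|\mathcal C_s^j(g_0)-\gamma^j\|_r=O(s)$. The first claim follows by Sobolev embedding, and the second follows from Theorem 2.1. ∎

**Lemma 4.2.** *For every $K\ge1$ and all small $s$, there are metrics $\gamma^j$, for $0\le j\le6T/s$, such that $\gamma^0=g_0$ and*
$$\gamma^j=g(js/6)+O(s),\qquad \mathcal C_s(\gamma^j)=\gamma^{j+1}+O(s^{K+1})$$
*in every $C^q$, uniformly in $j$.*

*Proof.* We take $\gamma^j=\gamma(js,s)$, where $\gamma(\tau,s)=\sum_{i<K}s^i\gamma_i(\tau)$ and $\gamma_0(\tau)=g(\tau/6)$. Expand $\gamma(\tau+s,s)-\mathcal C_s(\gamma(\tau,s))$ in powers of $s$, using Taylor's theorem and Proposition 3.2(c). The coefficient of $s$ vanishes because $\partial_\tau\gamma_0=\mathcal P_1(\gamma_0)$. For $1\le i<K$, the coefficient of $s^{i+1}$ vanishes if
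$$\partial_\tau\gamma_i=D\mathcal P_1(\gamma_0)\gamma_i+F_i, \tag{4}$$
where $F_i$ is a smooth tensor determined by $\gamma_0,\dots,\gamma_{i-1}$.

To solve (4), first solve the linear parabolic equation $\partial_\tau k=\frac16\Delta_Lk+F_i$, and then solve $\partial_\tau V=-\frac16\beta(k)$ for a vector field $V$. Both have zero initial data, and the operators are those of $\gamma_0(\tau)$. Since $D\mathcal P_1(\gamma_0)L_V\gamma_0=L_V\mathcal P_1(\gamma_0)$, equation (1) shows that $\gamma_i=k+L_V\gamma_0$ solves (4), with $\gamma_i(0)=0$. ∎

## 5 Stability

For use in Section 6, we allow a small error and a small amount of smoothing at each step. For $b\ge0$, let $\Sigma=e^{b\Delta_{g_0}}$. Let $\mathcal C_{s,b}(g)$ be the pullback of the $L^2$ inner product by $\Sigma\Phi^g$, where $\Sigma$ acts in the variable $x$. Thus $\mathcal C_{s,0}=\mathcal C_s$.

In this section, $r>n/2+1$ is an even integer. We set $K=4A+5$, where $A=A(n,r)$ is given by Lemma 5.3, and we take $\gamma^j$ from Lemma 4.2.

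**Theorem 5.1.** *There is an $a_0=a_0(n,r)$ such that the following holds for all small $s$ and all $0\le b\le s^{a_0}$. Let $J\le6T/s$, and let $g_1,\dots,g_J$ be smooth metrics with*
$$\|g_{j+1}-\mathcal C_{s,b}(g_j)\|_r\le s^{K+1}\qquad(0\le j<J). \tag{5}$$
*Then $\|g_J-\gamma^J\|_r\le Cs^{K-2}$, where $C$ depends only on $g_0$, $T$, and $r$.*

We first prove three lemmas. In each of them, $g$ ranges over a bounded family and $s$ is small.

### 5.1 Linear Stability

**Lemma 5.2.** *Let $S=\int_0^1e^{s\theta(1-\theta)\Delta}d\theta$, where $\Delta=\Delta_g$. For every smooth symmetric 2-tensor $k$, there is a smooth vector field $V$ such that*
$$\|D\mathcal C_s(g)k-Sk-L_Vg\|_r\le Cs\|k\|_r,\qquad \|V\|_{r+1}\le C\|k\|_r .$$

*Proof.* **Step 1: An exact formula.** In
$$p_s(x,y)=\int p_{s/2}(x,z)p_{s/2}(y,z)\,dV(z),$$
regard the integrand as a product of two heat measures divided by $dV$. We vary the heat measures using Duhamel's formula and (1). The variation of $dV$ is $\frac12\operatorname{tr}k\,dV$. With $\bar\theta=1-\theta$ and $\beta=\beta(k)$, this gives
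$$\frac{\dot p_s}{p_s}(x,y)=\int_0^{1/2}\big(U_\theta(x,y)+U_\theta(y,x)\big)\,d\theta+U_*(x,y),$$
where
$$U_\theta(x,y)=\frac{-s}{p_s(x,y)}\int p_{s\theta}(x,z)\Big(\langle k,\nabla_z^2p_{s\bar\theta}(z,y)\rangle+\langle\beta,d_zp_{s\bar\theta}(z,y)\rangle\Big)dV(z),$$
$$U_*(x,y)=\frac{-1}{2p_s(x,y)}\int\operatorname{tr}k(z)\,p_{s/2}(x,z)p_{s/2}(z,y)\,dV(z).$$
Let $I_\theta=2s\operatorname{Sym}d_xd_yU_\theta|_{y=x}$, and define $I_*$ from $U_*$ in the same way. By (3),
$$D\mathcal C_s(g)k=2\int_0^{1/2}I_\theta\,d\theta+I_* . \tag{6}$$
In the next two steps, we treat $k$ and $\beta$ as independent inputs.

**Step 2: Euclidean space.** Put
$$\sigma=s\theta\bar\theta,\qquad \kappa=e^{\sigma\Delta}k,\qquad \beta_\sigma=e^{\sigma\Delta}\beta,\qquad v=y-x,\qquad c=x+\theta v .$$
In $\mathbb R^n$, we have $p_{s\theta}(x,z)p_{s\bar\theta}(z,y)/p_s(x,y)=p_\sigma(c,z)$. Let $z=c+w$, where $w$ is a centered Gaussian vector with covariance $2\sigma I$. Then $z-y=w-\bar\theta v$, and
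$$U_\theta=\mathbb E\left[-\frac{k_z(w-\bar\theta v,\,w-\bar\theta v)}{4s\bar\theta^2}+\frac{\operatorname{tr}k_z}{2\bar\theta}+\frac{\beta_z(w-\bar\theta v)}{2\bar\theta}\right].$$
Gaussian integration by parts gives
$$U_\theta=-\frac{\kappa_c(v,v)}{4s}+\omega_c(v)+\psi(c),$$
where
$$\omega=\theta\operatorname{div}\kappa-\tfrac12\beta_\sigma,\qquad \psi=\tfrac12\operatorname{tr}\kappa-s\theta^2\operatorname{div}\operatorname{div}\kappa+s\theta\operatorname{div}\beta_\sigma .$$
Since $\partial_x=\bar\theta\partial_c-\partial_v$ and $\partial_y=\theta\partial_c+\partial_v$, we obtain
$$I_\theta=\kappa+\operatorname{Sym}\nabla\eta_\theta,\qquad \eta_\theta=2s(1-2\theta)\omega+2\sigma\,d\psi. \tag{7}$$
In the same way,
$$I_*=\operatorname{Sym}\nabla\eta_*,\qquad \eta_*=-\tfrac s4\,d\operatorname{tr}e^{s\Delta/4}k. \tag{8}$$

**Step 3: Comparison with Euclidean space.** Define $\kappa$, $\eta_\theta$, and $\eta_*$ on $M$ by the same formulas, and put $B=\|k\|_r+\|\beta\|_r$. By (2),
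$$\|\eta_\theta\|_{r+1}\le C\theta^{-1/2}B,\qquad\|\eta_*\|_{r+1}\le CB .$$
We claim that (7) holds on $M$ with an error of $H^r$ norm at most $Cs\theta^{-1/2}B$. We compare integral kernels, using the terminology of the Appendix.

Let $\tau=s\theta\le s/2$. By the product rule, the kernel of $I_\theta$ is a linear combination of terms
$$s^2\cdot d_x^{\,i}p_\tau(x,z)\cdot d_y^{\,j}\nabla_z^{\,l}p_{s\bar\theta}(z,y)\cdot d_x^{\,1-i}d_y^{\,1-j}\frac1{p_s(x,y)}\,\bigg|_{y=x}.$$
Here $i,j\in\{0,1\}$, with $l=2$ for the input $k$ and $l=1$ for the input $\beta$. Write $z=\exp_x(\sqrt\tau u)$. Lemma A.1(a,b) describes the three factors.

- The first is $\tau^{-(n+i)/2}$ times a symbol. This symbol differs from its Euclidean value by $\tau$ times a symbol.
- The second is $s^{-(n+j+l)/2}$ times a function that is bounded, with all derivatives in $(x,u)$. This function differs from its Euclidean value by $O(s)$ in the same sense.
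- The third is $s^{(n+i+j-2)/2}$ times a function of $x$ that differs from its Euclidean value by $O(s)$ in every $C^q$.

The powers of $s$ and $\tau$ multiply to $s^{1-l/2}\theta^{-i/2}\tau^{-n/2}$, which is at most $\theta^{-1/2}\tau^{-n/2}$. Away from the diagonal, the first factor makes the product $O(\tau^\infty)$. The kernel of $I_\theta$ therefore differs from its Euclidean value by $s\theta^{-1/2}$ times a kernel that is localized at scale $\tau$.

The same is true of the right side of (7), by Lemma A.1(a,b) for the tensor heat kernels at time $\sigma\in[\tau/2,\tau]$. The two Euclidean kernels agree by Step 2, so Lemma A.1(c) proves the claim. The same argument, with $\theta=1/2$, shows that (8) holds with error at most $CsB$.

Since $\theta^{-1/2}$ is integrable, (6) now gives a vector field $V'$ with
$$\|D\mathcal C_s(g)k-Sk-L_{V'}g\|_r\le CsB,\qquad\|V'\|_{r+1}\le CB, \tag{9}$$
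where $B=\|k\|_r+\|\beta(k)\|_r$.

**Step 4: Removing the loss of a derivative.** Let $Z=(\Delta-1)^{-1}\beta(k)$ and $k'=k-L_Zg$. Then $\|Z\|_{r+1}\le C\|k\|_r$ and $\beta(k')=-Z-\operatorname{Ric}(Z)$. Thus (9) applies to $k'$ with $B\le C\|k\|_r$, and we let $V'$ be the resulting vector field.

By Proposition 3.2(b,c),
$$D\mathcal C_s(g)L_Zg=L_Zg+O(s\|Z\|_{r+1})\quad\text{in }H^r .$$
The commutator of $\Delta$ with $\nabla$ has order one, so Duhamel's formula gives
$$SL_Zg=L_{SZ}\,g+O(s\|Z\|_{r+1})\quad\text{in }H^r .$$
The lemma follows with $V=V'+Z-SZ$. ∎

### 5.2 Nonlinear Stability

Only crude bounds are needed for the nonlinear terms. Let $\phi=dV_{g+e}/dV_g$. We identify $L^2(dV_{g+e})$ with $L^2=L^2(dV_g)$ by multiplying by $\phi^{1/2}$.

**Lemma 5.3.** *There is an integer $A=A(n,r)\ge1$ such that $e\mapsto\Phi^{g+e}$ extends holomorphically to the complex ball $\|e\|_r<s^A$, with values in $H^{r+1}(M;L^2)$ of norm at most $s^{-A}$. Consequently, for $\|e\|_r\le s^A/2$,*
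$$\|\Phi^{g+e}-\Phi^g\|_{r+1}\le Cs^{-2A}\|e\|_r, \tag{10}$$
$$\|\mathcal C_{s,b}(g+e)-\mathcal C_{s,b}(g)-D\mathcal C_{s,b}(g)e\|_r\le Cs^{-4A}\|e\|_r^2. \tag{11}$$

*Proof.* Let $e$ be a complex symmetric tensor in a fixed small ball of $H^r$. The coefficients of $\Delta_{g+e}-\Delta_g$ are holomorphic functions of $e$ with values in $H^{r-1}$. Because $r-1>n/2$, this operator maps $H^{q+2}$ to $H^q$ with norm at most $C\|e\|_r$, for $0\le q\le r-1$.

By a Neumann series, $(\lambda-\Delta_{g+e})^{-1}:H^q\to H^{q+2}$ is holomorphic in $e$ and uniformly bounded on the sector $|\arg(\lambda-1)|\le3\pi/4$. Integration along the boundary of the sector shows that $e^{t\Delta_{g+e}}:H^q\to H^{q+2}$ is holomorphic in $e$, with norm at most $C/t$ for $t\le1$.

Composing finitely many such operators bounds $e^{s\Delta_{g+e}/4}:L^2\to H^{r+1}$ by a power of $1/s$. The inclusion $H^{r+1}\to L^2$ is Hilbert–Schmidt. Hence $e^{s\Delta_{g+e}/2}:L^2\to H^{r+1}$ has Hilbert–Schmidt norm at most $Cs^{-A_1}$, where $A_1=A_1(n,r)$. It follows that
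$$F_e(x)=p^{g+e}_{s/2}(x,\cdot)\,\phi^{1/2}$$
is holomorphic in $e$, with values in $H^{r+1}(M;L^2)$ of norm at most $Cs^{-A_1}$.

Let $(\cdot,\cdot)$ be the complex bilinear pairing on $L^2$. The function $(F_0,F_0)^{-1/2}=p_s(x,x)^{-1/2}$ is bounded in every $C^q$. By Cauchy's estimates, $(F_e,F_e)/(F_0,F_0)=1+O(s)$ in the Banach algebra $H^{r+1}$ when $\|e\|_r<s^{2A_1+1}$. On this ball,
$$\Phi^{g+e}=\sqrt{2s}\,F_e\,(F_e,F_e)^{-1/2}$$
is holomorphic and satisfies the stated bound. Finally, $\mathcal C_{s,b}(g+e)=(d\Sigma\Phi^{g+e},d\Sigma\Phi^{g+e})$ is holomorphic with $H^r$ norm at most $Cs^{-2A}$. Cauchy's estimates give (10) and (11). ∎

**Lemma 5.4.** *There is an $a_0=a_0(n,r)$ such that, for $0\le b\le s^{a_0}$:*

(a) $\|\Sigma\Phi^g-\Phi^g\|_{r+1}+\|\mathcal C_{s,b}(g)-\mathcal C_s(g)\|_r\le s^{K+1}$;

(b) $\|D\mathcal C_{s,b}(g)e-\Sigma\,D\mathcal C_s(g)e\|_r\le s^{K+1}\|e\|_r$;

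(c) $\|\Sigma L_Vg-L_{\Sigma V}g\|_r\le s^{K+1}\|V\|_{r+1}$;

(d) $\|\Sigma k\|_{r,g}\le(1+s)\|k\|_{r,g}$.

*Proof.* By Proposition 3.2(d), each $C^q$ norm of $\Phi^g$ is bounded by a fixed power of $1/s$. Part (a) follows from $\|(\Sigma-1)u\|_q\le b\|u\|_{q+2}$.

Let $Q$ be a differential operator of order $l$ between tensor bundles, which may be Hilbert-space valued. The commutator $[Q,\Delta_{g_0}]$ has order at most $l+1$, and
$$Q\Sigma-\Sigma Q=\int_0^be^{(b-t)\Delta_{g_0}}[Q,\Delta_{g_0}]e^{t\Delta_{g_0}}\,dt .$$
By (2), this operator has norm at most $C_Q\sqrt b$ from $H^{q+l}$ to $H^q$. The constant $C_Q$ is at most a multiple of the $C^{q+2}$ norm of the coefficients of $Q$.

For (b), take $Qu=2\operatorname{Sym}(d\Phi^g,du)$, and let $\dot\Phi$ be the derivative of $\Phi^g$ in the direction $e$. Then $D\mathcal C_s(g)e=Q\dot\Phi$ and
$$D\mathcal C_{s,b}(g)e=Q\Sigma\dot\Phi+2\operatorname{Sym}\big(d(\Sigma-1)\Phi^g,\,d\Sigma\dot\Phi\big).$$
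Now use the commutator bound and (10). For (c), take $QV=L_Vg$. For (d), since $r$ is even, we can write $\|k\|_{r,g}=\|Qk\|_{L^2(g_0)}$ with $Q$ of order $r$, and $\Sigma$ is a contraction of $L^2(g_0)$. ∎

*Proof of Theorem 5.1.* The metrics $\gamma^j$ form a bounded family. We construct decompositions
$$e_j:=g_j-\gamma^j=k_j+L_{V_j}\gamma^j,$$
starting from $k_0=0$ and $V_0=0$. Let $m_j=\|k_j\|_{r,\gamma^j}$.

Apply Lemma 5.2 to $k_j$ at the metric $\gamma^j$. This gives an operator $S_j$ and a vector field $V_j'$. Using Proposition 3.2(b), Lemma 4.2, and $\gamma^{j+1}=\gamma^j+O(s)$, we obtain
$$D\mathcal C_s(\gamma^j)e_j=S_jk_j+L_{V_j+V_j'}\gamma^{j+1}+O\big(sm_j+s^{K+1}\|V_j\|_{r+1}\big)$$
in $H^r$. Set $V_{j+1}=\Sigma(V_j+V_j')$, which determines $k_{j+1}$. Then
$$\|V_{j+1}\|_{r+1}\le\|V_j\|_{r+1}+Cm_j. \tag{12}$$

The operator $S_j$ is a contraction for $\|\cdot\|_{r,\gamma^j}$, and this norm changes by a factor of $1+O(s)$ from one step to the next. If $\|e_j\|_r\le s^A/2$, then (5), (11), and Lemmas 4.2 and 5.4 give
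$$m_{j+1}\le(1+Cs)m_j+Cs^{K+1}\big(1+\|V_j\|_{r+1}\big)+Cs^{-4A}\|e_j\|_r^2. \tag{13}$$

Suppose that $m_i\le s^{K-1}$ for all $i\le j$. Since $j\le6T/s$, inequality (12) gives $\|V_i\|_{r+1}+\|e_i\|_r\le Cs^{K-2}$ for these $i$. Because $2(K-2)-4A=K+1$, inequality (13) becomes
$$m_{i+1}\le(1+Cs)m_i+Cs^{K+1}.$$
Hence $m_{j+1}\le Cs^K$, with $C$ independent of $j$. This is at most $s^{K-1}$ for small $s$, which closes the induction and proves the theorem. ∎

## 6 Implementation

Now let $M\subset\mathbb R^m$ be a submanifold with induced metric $g_0$. Let $X=(x_1,\dots,x_N)$ be an independent sample from $\mu=f\,dV_{g_0}$, where $f$ is smooth and positive.

### 6.1 The Iteration on a Point Cloud

Fix $s,b,\epsilon>0$ such that $s/2\epsilon$ and $b/\epsilon$ are integers. For a point cloud $Y=(y_1,\dots,y_N)$ in any Euclidean space, let
$$W_{ik}=e^{-|y_i-y_k|^2/4\epsilon},\qquad \hat f_i=\sum_kW_{ik},\qquad D_i=\sum_k\frac{W_{ik}}{\hat f_k},$$
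$$P(Y)_{ik}=\frac{W_{ik}}{D_i\hat f_k},\qquad \pi_i=\frac{D_i}{\hat f_i}.$$
This is the density-corrected Markov matrix of [9]. It is reversible with respect to $\pi$.

**Definition 6.1.** Let $Y^0=X$. We obtain $Y^{j+1}$ from $Y^j$ in three steps.

1. *Diffuse.* Let $u_i\in\mathbb R^N$ have coordinates $\big(P(Y^j)^{s/2\epsilon}\big)_{ik}/\sqrt{\pi_k}$, where $\pi$ is computed from $Y^j$.
2. *Normalize.* Let $v_i=\sqrt{2s}\,u_i/|u_i|$.
3. *Average.* Let $y_i^{j+1}=\sum_k\big(P(X)^{b/\epsilon}\big)_{ik}v_k$.

As in Isomap [24], we join $x_i$ and $x_k$ by an edge of length $|y_i^j-y_k^j|$ whenever this length is at most $s^3$. Let $\hat d_j$ be the shortest-path distance, and let $\widehat{\mathrm{CVR}}_j(X)=\mathrm{VR}(X,\hat d_j)$.

The first two steps approximate $\Phi^g$. The third acts at a much smaller scale. It prevents the discretization error from costing derivatives at every step.

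**Theorem 6.2.** *There is an integer $a=a(n)\ge2$ with the following property. Suppose that the Ricci flow from $g_0$ is smooth on $[0,T]$. There are $C,c,s_0>0$, depending on $M$, $f$, and $T$, such that if*
$$s\le s_0,\qquad b\le s^a,\qquad\epsilon\le b^a,\qquad N\ge\epsilon^{-a}, \tag{14}$$
*then, with probability at least $1-Ce^{-c\sqrt N}$, for all $j\le6T/s$,*
$$\max_{i,k}\big|\hat d_j(x_i,x_k)-d_{g(js/6)}(x_i,x_k)\big|\le Cs,$$
$$W_\infty\big(\operatorname{dgm}\widehat{\mathrm{CVR}}_j(X),\ \operatorname{dgm}\mathrm{VR}(M,d_{g(js/6)})\big)\le Cs .$$

For example, let $1/s$ be the largest even integer that is at most $N^{1/a^3}$, and let $b=s^a$ and $\epsilon=b^a$. The error is then $O(N^{-1/a^3})$. We prove the theorem after a lemma about a single step.

### 6.2 Estimation of the Heat Kernel

Let $\Psi$ be a smooth embedding of $M$ in a Euclidean space, with induced metric $g$, and let $\rho(x,y)=|\Psi(x)-\Psi(y)|^2$. For a probability measure $\nu$ on $M$, define
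$$W=(4\pi\epsilon)^{-n/2}e^{-\rho/4\epsilon},\qquad \hat f(x)=\int W(x,y)\,d\nu(y),\qquad D(x)=\int\frac{W(x,y)}{\hat f(y)}\,d\nu(y),$$
$$\pi=\frac D{\hat f}\,\nu,\qquad H_1(x,y)=\frac{W(x,y)}{D(x)D(y)},\qquad Pu(x)=\int H_1(x,y)u(y)\,d\pi(y).$$
Let $H_L(\cdot,y)=P^{L-1}H_1(\cdot,y)$. This is the symmetric kernel of $P^L$ with respect to $\pi$.

When $\nu$ is the empirical measure $\mu_N$ of $X$, these objects extend the matrices of the cloud $\Psi(X)$ to all of $M$, up to constant factors. The following lemma is deterministic, so $\Psi$ may depend on $X$.

**Lemma 6.3.** *For each $q$, there are $R\ge4$ and $A'$, depending only on $n$ and $q$, with the following property. Suppose that*
$$\|g\|_{C^R}+\|g^{-1}\|_{C^0}\le B,\qquad\|\rho\|_{C^R}\le\Lambda,\qquad\rho\ge d_g^2/\Lambda,\qquad 1/\Lambda\le L\epsilon\le1,$$
*where $\Lambda$ is sufficiently large in terms of $B,q,M,f$. If $\epsilon\le\Lambda^{-A'}$ and $\|\mu_N-\mu\|_{-n}\le\epsilon^{A'}$, then for $\nu=\mu_N$,*
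$$\|H_L-p^g_{L\epsilon}\|_{C^q}+\|\pi-dV_g\|_{-n}\le\epsilon^{1/8}.$$

*Proof.* Let $l=q+n$, and use the Sobolev norms of $g$. A star in an exponent denotes a positive number that depends only on $n$ and $q$. We use finitely many of the estimates of Lemma A.1, and we choose $R$ large enough for all of them.

**The case $\nu=\mu$.** The function $\rho-d_g^2$ vanishes to third order on the diagonal. It is symmetric, so it vanishes to fourth order. Write $y=\exp_x(\sqrt\epsilon u)$. Where $d_g\le\epsilon^{1/3}$, the quantity $(\rho-d_g^2)/\epsilon$ is small and is $O(\Lambda\epsilon(1+|u|)^4)$, as are its derivatives in $(x,u)$. Elsewhere, $W$ and its derivatives are negligible because $\rho\ge d_g^2/\Lambda$. Thus $W$ has the same model as $p_\epsilon$, with constants at most $\Lambda^*$.

This model is even and has integral one. Writing $\mu=f_g\,dV_g$, we obtain
$$\hat f=f_g+O(\Lambda^*\epsilon),\qquad D=1+O(\Lambda^*\epsilon),\qquad d\pi/dV_g=1+O(\Lambda^*\epsilon)$$
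in all the norms that we use. Therefore $P=e^{\epsilon\Delta}+\epsilon E$, where $E$ is localized at scale $\epsilon$ with constants $\Lambda^*$. Also, $E1=0$. Lemma A.1(c) and (2) give
$$\|Ee^{i\epsilon\Delta}\|_{H^l\to H^l}\le\Lambda^*(i+1)^{-1/2}\qquad(0\le i\le1/\epsilon).$$

We apply this bound to the identity
$$P^j-e^{j\epsilon\Delta}=\epsilon\sum_{i<j}P^{j-1-i}Ee^{i\epsilon\Delta}.$$
By induction on $j\le1/\epsilon$, the operator norms on $H^l$ satisfy
$$\|P^j\|\le2,\qquad\|P^j-e^{j\epsilon\Delta}\|\le\Lambda^*\sqrt\epsilon\le\epsilon^{1/4}. \tag{15}$$
The adjoint of $P$ is its conjugate by $d\pi/dV_g$. By duality, (15) also holds on $H^{-l}$.

Next, write $L$ as a sum of $I$ nearly equal integers $L_i$, and expand
$$P^L=\prod_{i=1}^I\big(e^{L_i\epsilon\Delta}+E_i\big),\qquad E_i=P^{L_i}-e^{L_i\epsilon\Delta}.$$
We estimate the terms as operators from $H^{-l}$ to $H^l$.

- A term with both kinds of factor has norm at most $\Lambda^*\epsilon^{1/4}$, by (2) and (15).
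- Each $E_i$ has norm at most $\epsilon^{-*}$, because the derivatives of the kernel of $P$ satisfy such a bound. Hence $E_1\cdots E_I$ has norm at most $\epsilon^{(I-1)/4-*}$. This is at most $\epsilon$ for a suitable $I=I(n,q)$.

Thus $\|P^L-e^{L\epsilon\Delta}\|_{H^{-l}\to H^l}\le\Lambda^*\epsilon^{1/4}$. Sobolev embedding gives $\|H_L-p_{L\epsilon}\|_{C^q}\le\Lambda^*\epsilon^{1/4}$.

**The case $\nu=\mu_N$.** The derivatives of $W$ that we use are at most $\epsilon^{-*}$, and $\hat f$ and $D$ are bounded below when $\nu=\mu$. Replacing $\mu$ by $\mu_N$ therefore changes each of the following by at most $\epsilon^{A'-*}$: the functions $\hat f,D,H_1$ in $C^{l+q+n}$, the measure $\pi$ in $H^{-n}$, and the operator $P$ on $H^l$.

By (15) and $L\le1/\epsilon$, the operator $P^{L-1}$ changes by at most $\epsilon^{A'-*}$. Applying it to $H_1(\cdot,y)$ and its $y$-derivatives shows that $H_L$ changes by at most $\epsilon^{A'-*}$ in $C^q$. The lemma follows when $A'$ is large. ∎

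### 6.3 Proof of Theorem 6.2

Take $R$ from Lemma 6.3 with $q=2n$. Choose an even $r>R+n/2+1$, and take $A$, $K$, and $\gamma^j$ from Section 5. We choose $a$ last. Stars now denote exponents that depend only on $n$.

Point masses are uniformly bounded in the Hilbert space $H^{-n}$. The bounded-differences inequality and a covering argument show that, with the stated probability, $\|\mu_N-\mu\|_{-n}\le N^{-1/4}$ and $X$ is $s^4$-dense. We work on this event.

**Extending the iteration to $M$.** Let $\Psi_0$ be the inclusion of $M$. Given $\Psi_j$, form $H_L$ and $\pi$ from $\Psi_j$ and $\mu_N$, and set
$$u(x)=\Big(H_{s/2\epsilon}(x,x_k)\sqrt{\pi(\{x_k\})}\Big)_{k=1}^N,\qquad v=\sqrt{2s}\,\frac u{|u|},\qquad\Psi_{j+1}=\hat\Sigma v .$$
Here $\hat\Sigma$ is the operator $P^{b/\epsilon}$ formed from $\Psi_0$ and $\mu_N$. Then $\Psi_j(x_i)=y_i^j$ and $\langle u(x),u(y)\rangle=H_{s/\epsilon}(x,y)$. Let $g_j$, $\Gamma_j$, and $\rho_j$ be the induced metric, Gram function, and squared-distance function of $\Psi_j$.

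**The induction.** We show that (5) holds at each step and that
$$\|\rho_{j+1}-\rho^{\gamma^j}\|_{C^R}\le s^2. \tag{16}$$
Both functions in (16) vanish to second order on the diagonal. By Proposition 3.2(d), inequality (16) implies that $\rho_{j+1}\ge cs\,d_{g_0}^2$, so $\Psi_{j+1}$ is an embedding.

Suppose that both statements hold at all steps before $j$. Theorem 5.1 gives
$$\|g_j-\gamma^j\|_r\le Cs^{K-2}. \tag{17}$$
Therefore $\Psi_j$ satisfies the hypotheses of Lemma 6.3 with $q=2n$, $\Lambda=s^{-R}$, and a fixed $B$. It follows that the Gram function of $v$ is within $\epsilon^{1/8}s^{-*}$ of $\Gamma^{g_j}$ in $C^{2n}$.

We also apply Lemma 6.3 to the fixed embedding $\Psi_0$, with $q=r+2n+2$, $\Lambda=1/b$, and $L=b/\epsilon$. The function $\Gamma_{j+1}$ is obtained by applying $\hat\Sigma$ in both variables to the Gram function of $v$. Derivatives of $\Gamma_{j+1}$ fall on the kernel of $\hat\Sigma$, and replacing $\pi$ by $dV_{g_0}$ costs $n$ derivatives in each integration variable. Hence
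$$\|\Gamma_{j+1}-(\Sigma\otimes\Sigma)\Gamma^{g_j}\|_{C^{r+2}}\le\epsilon^{1/8}b^{-*}\le s^{K+2}, \tag{18}$$
provided that $a$ is large enough in terms of $n$.

Taking $d_xd_y$ on the diagonal in (18) gives (5). By (10), (17), and Lemma 5.4(a),
$$\|\Sigma\Phi^{g_j}-\Phi^{\gamma^j}\|_{r+1}\le Cs^{K-2-2A}.$$
The Gram functions of these two maps thus differ by at most $Cs^{K-2-3A}\le s^3$ in $C^R$. Together with (18), this gives (16) and completes the induction.

**Distances.** Let $d=d_{g(js/6)}$. By (16), (17), and Proposition 3.2(d), we have
$$g_j=g(js/6)+O(s),\qquad\rho_j\ge cs\,d^2,\qquad\|\rho_j\|_{C^3}\le Cs^{-1/2}.$$
Taylor's theorem gives $\sqrt{\rho_j}=(1+O(s))\,d$ whenever $d\le s^{3/2}$. Every edge of the graph satisfies this condition, so $\hat d_j\ge(1-Cs)d$.

Conversely, two sample points with $d\le s^3/2$ are joined by an edge. For any other pair, divide a minimizing geodesic into pieces with lengths in $[s^3/4,s^3/2]$, and move each division point by $O(s^4)$ to a sample point. The result is a path in the graph of length at most $(1+Cs)d$. This proves the distance estimate. Theorem 2.1 gives the estimate for diagrams. ∎

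## 7 Diffeomorphism Invariance

Ricci flow may shrink $M$ to a point or continue forever. The following stopping rule covers both cases.

**Definition 7.1.** For $\delta>0$, let $J$ be the first $j$ such that $js/6\ge1/\delta$ or $\operatorname{diam}(X,\hat d_j)\le\delta$. Let $X_\delta$ be $X$ with the distance $\hat d_J/\operatorname{diam}(X,\hat d_J)$, where we omit the division if the diameter is zero or infinite. The *normalized covariance-scaled complex* is $\mathrm{VR}(X_\delta)$.

We let $s,b,\epsilon$ depend on $N$ so that $s\to0$ and (14) holds for large $N$.

**Theorem 7.2.** *Let $M\subset\mathbb R^m$ be a closed, connected, smooth submanifold with a smooth positive density $f$. Suppose that one of the following holds.*

1. *$n=2$.*
2. *$n=3$, and $g_0$ has positive Ricci curvature.*
3. *$n\ge4$, and $g_0$ has positive curvature operator or has positive sectional curvatures that are pointwise strictly $1/4$-pinched.*

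*Then $M$ has a constant-curvature metric $g_\infty$ of diameter one, independent of $f$, such that almost surely*
$$\lim_{\delta\to0}\ \limsup_{N\to\infty}\ d_{GH}\big(X_\delta,(M,d_{g_\infty})\big)=0 .$$
*The persistence diagram of $\mathrm{VR}(X_\delta)$ converges to that of $\mathrm{VR}(M,d_{g_\infty})$ in the same sense.*

*In case 1, the limit depends only on the conformal class of $g_0$. If $M$ is a 2-sphere or a projective plane, or if case 2 or 3 holds, then the limit depends only on the diffeomorphism type of $M$.*

*Proof.* Let $[0,T^*)$ be the maximal interval of existence of the flow. In each case, the metric $g(t)$, rescaled to diameter one, converges smoothly to a constant-curvature metric $g_\infty$ as $t\to T^*$. Moreover, either $T^*=\infty$ or $\operatorname{diam}g(t)\to0$. These are the theorems of Hamilton and Chow for surfaces [16, 7], of Hamilton in dimension three [15], and of Böhm–Wilking and Brendle–Schoen in higher dimensions [5, 22].

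Fix a small $\delta$. Choose $T<T^*$ such that $T>1/\delta$ or $\operatorname{diam}g(T)<\delta$. By the Borel–Cantelli lemma, the conclusions of Theorem 6.2 almost surely hold on $[0,T]$ for all large $N$. Thus the iteration stops at a time $t_J=Js/6\le T$. At this time, either $t_J\ge1/\delta$ or $\operatorname{diam}g(t_J)\le2\delta$.

Let $t(\delta)$ be the infimum of the times that satisfy one of these two conditions. Then $t_J\ge t(\delta)$, so Theorem 6.2 gives
$$\limsup_{N\to\infty}d_{GH}\big(X_\delta,(M,d_{g_\infty})\big)\le\sup_{t(\delta)\le t<T^*}d_{GH}\left(\Big(M,\frac{d_{g(t)}}{\operatorname{diam}g(t)}\Big),(M,d_{g_\infty})\right).$$
As $\delta\to0$, we have $t(\delta)\to T^*$, so the right side tends to zero. Theorem 2.1 gives convergence of the diagrams.

On a surface, Ricci flow preserves the conformal class. By uniformization, this class determines the constant-curvature metric up to isometry and scale. In the cases listed in the last sentence of the theorem, $g_\infty$ has positive curvature. Diffeomorphic spherical space forms of the same diameter are isometric, by de Rham's theorem [10]. ∎

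For the dumbbell of the introduction, the limiting diagram is therefore that of the round sphere, however thin the neck is.

The complex also recovers the homotopy type. By Latschev's theorem [20], there is an $\ell_0>0$, depending only on $(M,g_\infty)$, with the following property. For each $0<\ell\le\ell_0$, every metric space sufficiently close to $(M,d_{g_\infty})$ in Gromov–Hausdorff distance has a Vietoris–Rips complex at level $\ell$ that is homotopy-equivalent to $M$. Under the hypotheses of Theorem 7.2, this applies to $X_\delta$ for small $\delta$ and large $N$.

## 8 Conclusions and Discussion

We showed that repeatedly replacing a metric by its local covariance produces Ricci flow, and that this process can be carried out on a sample of polynomial size. For the manifolds of Theorem 7.2, the limiting persistence diagram is a diffeomorphism invariant or, for surfaces of nonpositive Euler characteristic, a conformal invariant. This gives an asymptotic answer to Hickok's question for spheres, projective planes, and the positively curved manifolds that we considered.

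Our results have limitations. The invariance is a property of the limit, and the sample size needed to approach the limit depends on the embedding and the density. We did not compute the exponent $a(n)$, which our proof makes large, and we report no numerical experiments. We also assumed that the sample lies exactly on $M$.

The main open question concerns singularities. By Proposition 3.2(a), every iterate $\mathcal C_s^j(g_0)$ is a smooth metric, even after the time at which Ricci flow becomes singular. We do not know what these later iterates approximate. If they follow Ricci flow through singularities in dimension three, then covariance scaling could be used to study the geometric decomposition of a sampled 3-manifold.

## Appendix: A Lemma on Heat Kernels

Let $g$ range over a bounded family, and fix a sufficiently small $\iota>0$. For $w\in T_xM$ with $|w|\le\iota$, we identify tensors at $z=\exp_xw$ with tensors at $x$ by parallel transport.

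A *symbol* is a tensor-valued function $\alpha(x,u)$, where $u\in T_xM$, that may depend on parameters. We require that, in local orthonormal frames, every derivative of $\alpha$ in $(x,u)$ is $O((1+|u|)^{-l})$ for every $l$, uniformly in the parameters.

A kernel $F(x,z)$ is *localized at scale* $\tau\le1$ if it is $O(\tau^\infty)$ in $C^\infty$ where $d_g(x,z)\ge\iota/2$, and
$$F(x,\exp_xw)=\tau^{-n/2}\alpha(x,w/\sqrt\tau)\qquad(|w|\le\iota)$$
for a symbol $\alpha$. It *has model* $F^0$ if $\alpha=F^0(u)+\tau\alpha'$, where $F^0$ is an $O(n)$-equivariant Schwartz function and $\alpha'$ is a symbol.

**Lemma A.1.**

(a) *The heat kernel at time $\tau$ on any tensor bundle has model $(4\pi)^{-n/2}e^{-|u|^2/4}\,\mathrm{Id}$.*

(b) *If $F$ has model $F^0$, then $\sqrt\tau\,\nabla_zF$ has model $\partial F^0$ and $\sqrt\tau\,\nabla_xF$ has model $-\partial F^0$.*

(c) *A localized kernel defines an operator that is bounded on $H^r$, uniformly in $\tau$, for every integer $r\ge0$. If the operator is scalar and annihilates constants, then its norm from $H^{r+1}$ to $H^r$ is $O(\sqrt\tau)$.*

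*Proof.* (a) Use Theorem 2.2 and $\Theta_0=\mathrm{Id}+O(|w|^2)$. Since $|u|\le\iota/\sqrt\tau$, a remainder of sufficiently high order satisfies any given symbol bound.

(b) The Jacobi equation shows that the derivatives of $w=\exp_x^{-1}z$ with respect to $z$ and $x$ are $I+O(|w|^2)$ and $-I+O(|w|^2)$, respectively. The covariant derivative of parallel transport with respect to either endpoint is $O(|w|)$. Therefore
$$\nabla_z=\partial_w+O(|w|^2)\partial_w+O(|w|),$$
$$\nabla_x=\nabla^h-\partial_w+O(|w|^2)\partial_w+O(|w|).$$
Here $\nabla^h$ is the horizontal derivative on $TM$, and the error terms are smooth coefficients that vanish to the indicated orders.

After we multiply by $\sqrt\tau$ and substitute $w=\sqrt\tau u$, every error term carries a factor of $\tau$. The operator $\nabla^h$ preserves symbols, and it annihilates $F^0$ by equivariance.

(c) The part of the kernel away from the diagonal is negligible. Using a partition of unity and local orthonormal frames, we write the remaining part as
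$$k\longmapsto\int\alpha(x,u)\,k\big(\exp_x(\sqrt\tau u)\big)\,du,$$
where the cutoff, volume density, and parallel transport are absorbed into $\alpha$. Fix the frame coordinates of $w$, with $|w|\le\iota$. The map $x\mapsto\exp_xw$ is then a diffeomorphism of the chart onto its image, with uniform bounds on its derivatives and on its inverse. Minkowski's inequality gives the first claim.

For the second claim, replace $k(\exp_xw)$ by
$$k(\exp_xw)-k(x)=\int_0^1\langle\nabla k(\exp_x\lambda w),w\rangle\,d\lambda,$$
and apply the same argument with $|w|=\sqrt\tau|u|$. ∎
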